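# Minimax Bounds for Conditional Quantile Processes with Unbounded Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Yoon estimate a conditional quantile process at rate $n^{-2/(4+d)}$, with a bandwidth that varies across quantiles and a density bounded away from zero. We ask how far the density condition can be relaxed. The response is bounded, and the design density is bounded above and below on a cube. The sparsity function has a bounded $q$-th moment, where $q=1$ is no restriction. The Hölder-$s$ constants of the quantile curves have a bounded $r$-th moment. We find the minimax $L^p$ rate at interior and boundary points for every $p$ other than $p_*=(2s+d)/(2s/q+d/r)$. At $p_*$ the rate is exact for interior points when $s\le2$, and is determined up to a logarithm in general.

In particular, take an interior point, bounded second derivatives and no density condition. The minimax root integrated squared error is $\max\{n^{-2/(4+d)},n^{-1/4}\}$. Local linear quantile regression attains it with a bandwidth selected separately at each quantile, but cannot beat $n^{-2/(8+d)}$ with bandwidths fixed in advance. For uniformly bounded Hölder constants, we also give a finite-sample uniform confidence band whose $L^p$ length has optimal order for $p\ne p_*$.

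**Keywords:** nonparametric quantile regression, sparsity function, quantile-dependent bandwidth, minimax lower bound, Wasserstein distance.

## 1 Introduction

Conditional quantiles describe how the whole distribution of a response moves with its covariates. Following Koenker and Bassett (1978), their nonparametric estimation was developed by Chaudhuri (1991), Yu and Jones (1998) and Guerre and Sabbah (2012), among others. This theory assumes a positive conditional density at the quantiles of interest. The reciprocal of that density, the sparsity, determines the variance of the estimate.

Qu and Yoon (2011), henceforth QY, treat the conditional quantile function at a point as a process in the quantile level. They let the bandwidth depend on the level so that it can widen where observations are sparse. However, their Assumption 2(ii) bounds the sparsity, and their Assumption 5 bounds the ratio of any two bandwidths. Under these conditions the device affects only constants. Two questions remain. How much sparsity can any estimator tolerate before their rate is lost? And can a quantile-dependent bandwidth then change the rate itself?

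We study these questions for a bounded response and a design density bounded above and below. The quantile curves have Hölder smoothness $s$ in the $d$ covariates. As functions of the level, the sparsity is bounded in $L^q$ with $q<\infty$, and the Hölder constant is bounded in $L^r$. Put

$$\sigma_n=n^{-s/(2s+d)},\qquad \frac1{p_*}=\frac{2s}{2s+d}\cdot\frac1q+\frac{d}{2s+d}\cdot\frac1r. \tag{1}$$

There are three groups of results.

First, we show that the set of levels where the error exceeds a multiple of $t$ has minimax expected measure of order $(\sigma_n/t)^{p_*}$, over an explicit range of $t$. From this we obtain the minimax $L^p$ rate. It is the usual regression rate $\sigma_n$ (Stone, 1980) for $p<p_*$ and is polynomially slower for $p>p_*$. At $p=p_*$ it is $\sigma_n$ if $s\le1$, or if $s\le2$ and the point is interior. In the remaining critical cases our bounds differ by a logarithm.

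Second, we show that bandwidths fixed in advance lose a power of $n$. Take an interior point, bounded second derivatives and no density condition. For the root integrated squared error, the criterion in QY's simulations, local linear quantile regression has the following worst-case orders.

| Bandwidths | General $d$ | $d=2$ | $d=4$ |
|---|---|---|---|
| Fixed, obeying QY's Assumption 5 | at least $n^{-1/(4+d)}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| Fixed, otherwise arbitrary | at least $n^{-2/(8+d)}$ | $n^{-1/5}$ | $n^{-1/6}$ |
| Selected as in Section 3 (minimax) | $\max\{n^{-2/(4+d)},n^{-1/4}\}$ | $n^{-1/4}$ | $n^{-1/4}$ |

Thus for $d\ge4$ the density condition can be dropped at no cost in rate. For $d\le4$ the rate is the one we would have if all $n$ observations were drawn at the evaluation point.

Third, for $r=\infty$ we construct a band that covers the whole process in finite samples without any density condition. Its $L^p$ length has optimal order for $p\neq p_*$.

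The $L^p$ distance between quantile functions is the Wasserstein distance $W_p$, and the closest earlier work uses that language. Without covariates, the empirical law of a bounded variable has worst-case error $n^{-1/(2p)}$ (Fournier and Guillin, 2015; Bobkov and Ledoux, 2019). Niles-Weed and Berthet (2022) showed that a lower density bound changes the minimax rate.

With covariates, Dombry, Modeste and Pic (2023) found the minimax rate for $p=1$ and $s\le1$, with the loss averaged over the design, and left $p>1$ open. Schmidt-Hieber and Zamolodtchikov (2024) also obtained minimax rates in $W_1$. Park, Moon and Kim (2026) give conditional $W_p$ rates, with a lower bound built from positive densities and inherited from $W_1$. To our knowledge, neither the index $p_*$ nor the polynomial gain from quantile-dependent bandwidths has appeared before.

Our methods draw on two other lines of work. One is spatial adaptation, where variable bandwidths and other nonlinear methods produce similar changes of regime (Lepski, Mammen and Spokoiny, 1997; Donoho and Johnstone, 1998; for quantiles, Spokoiny, Wang and Härdle, 2013). We borrow the idea of comparing successive estimates. Here the inhomogeneity is across levels, and the noise level is unknown and may be infinite. The other is sign-based inference. Our local fit is a version of that of Brown and Mood (1951). Our band inverts sign tests, as in Dümbgen and Johns (2004) and Chernozhukov, Hansen and Jansson (2009).

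Section 2 describes the problem and Section 3 the estimator. Section 4 gives the minimax results, Section 5 treats bandwidth selection, and Section 6 constructs the band. Section 7 concludes. Appendix A proves the theorems, using lemmas collected in Appendix B.

We write $|A|$ for Lebesgue measure and $\|u\|$ for the maximum norm of a vector. The norms of $L^p(0,1)$ and $L^p(\mathcal T)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,\mathcal T}$. Positive constants $c,C$ may depend on the fixed parameters, including $x$, $p$ and $\mathcal T$. They do not depend on $n$ or on the distribution.

## 2 The issue of interest

We observe i.i.d. copies $(x_i,y_i)$, $i\le n$, of $(X,Y)$, with $X\in\mathcal X=[0,1]^d$. Let $Q(\tau|u)$ be the $\tau$-quantile of $Y$ given $X=u$. The target is $\tau\mapsto Q(\tau|x)$ at a fixed $x\in\mathcal X$, which may lie on the boundary. Fix also $\mathcal T=[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2<1$. Our upper bounds for estimation hold on all of $(0,1)$, and our lower bounds already hold on $\mathcal T$.

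Two simple situations fall outside QY's assumptions.

**Example 1 (A gap in the support).** Let $Q(\tau|u)=g(u)+\tau+1(\tau>\theta)$ with $g$ smooth. Every quantile curve is smooth in $u$. But a window of width $h$ locates $\theta$ only to within $(nh^d)^{-1/2}$, and at levels that close to $\theta$ the estimate can be wrong by the full size of the gap.

**Example 2 (A vanishing density).** Suppose the density behaves like $|y-y_0|^k$ near $y_0=Q(\theta|x)$. The sparsity $\partial_\tau Q$ then behaves like $|\tau-\theta|^{-k/(k+1)}$. Its $q$-th power is integrable near $\theta$ exactly when $q<1+1/k$.

The index $p_*$ can be guessed from QY's Corollary 1. Balancing bias and variance at a level with sparsity $S(\tau)$ and Hölder constant $H(\tau)$ suggests the error

$$\sigma_nS(\tau)^{2s/(2s+d)}H(\tau)^{d/(2s+d)}.$$

Hölder's inequality bounds its $L^{p_*}$ norm. This calculation is only a guide. In Example 1, $S=1$ almost everywhere, so the formula does not see the gap. Our proofs therefore use no linearization.

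## 3 The estimator

Fix $s>0$, $q\in[1,\infty)$ and $r\in[1,\infty]$, and suppose $0\le Y\le M$. For a target accuracy $t\in[\sigma_n,1]$ define

$$\beta(t)=(\sigma_n/t)^{p_*},\qquad h(t)^s=t\,\beta(t)^{1/r},\qquad \delta(t)=t\,\beta(t)^{1/q}. \tag{2}$$

By (1), $n\,h(t)^d\delta(t)^2=1$. So $\delta(t)$ is the precision with which a window of width $h(t)$ determines a quantile level.

Let $t_k=2^{-k}$ for $0\le k\le\bar k$, where $\bar k$ is the last index with $t_k\ge\sigma_n$. Write $\beta_k,h_k,\delta_k$ for the values of (2) at $t_k$. Finally, define $b_n$ and $T_n$ by

$$b_n^{\,1-1/q+1/p_*}=\sigma_n,\qquad T_n=b_n^{\,1-1/q}.$$

Then $\beta(T_n)=\delta(T_n)=b_n$, and $\delta(t)\le\beta(t)$ for $t\le T_n$.

Let $\Pi$ be the space of polynomials of degree at most $\ell=\lceil s\rceil-1$, and let $J=\dim\Pi$. Choose nodes $u_1,\dots,u_J\in(0,1)^d$ at which interpolation from $\Pi$ is unique, and put $\|\pi\|_\circ=\max_j|\pi(u_j)|$. Since $\Pi$ is finite dimensional, there are a constant $\Lambda\ge1$ and small cubes $A_j\subset\mathcal X$ centered at $u_j$ such that

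$$\sup_{\mathcal X}|\pi|\le\Lambda\|\pi\|_\circ,\qquad \sup_{u\in A_j}|\pi(u)-\pi(u_j)|\le\tfrac12\|\pi\|_\circ\quad\text{for all }\pi\in\Pi. \tag{3}$$

For $h\le1$, the map $u\mapsto x+h(u-x)$ sends $\mathcal X$ onto a window $W_h\subset\mathcal X$. We call the images of the $u_j$ and $A_j$ the nodes and cells of $W_h$. They satisfy (3) with $W_h$ in place of $\mathcal X$.

**STEP 1.** For each $k$ and $\tau$, find $\hat\pi\in\Pi$ such that the residuals $y_i-\hat\pi(x_i)$ have sample $\tau$-quantile zero in every cell of $W_{h_k}$. The sample $\tau$-quantile of $N$ numbers is the $\lceil\tau N\rceil$-th smallest. Let $\hat\alpha_k(\tau)$ be $\hat\pi(x)$ truncated to $[0,M]$, or zero if a cell is empty.

**STEP 2.** For a constant $\Gamma$, let $\hat k(\tau)$ be the largest $k\le\bar k$ such that

$$|\hat\alpha_j(\tau)-\hat\alpha_{j-1}(\tau)|\le3\Gamma t_j\quad\text{for all }1\le j\le k.$$

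Set $\hat Q(\tau)=\hat\alpha_{\hat k(\tau)}(\tau)$.

**STEP 3.** Let $\tilde Q$ be the increasing rearrangement of $\hat Q$. If $q=1$, put $Q^*=\tilde Q$. If $q>1$, let $Q^*$ equal $\tilde Q$ on $[b_n,1-b_n]$, extended by its endpoint values.

**Remark 1.** The polynomial in Step 1 is the unique fixed point of a contraction (Lemma B.1), so it can be computed by iterating sample quantiles.

**Remark 2.** When $r=\infty$, we have $h_k=t_k^{1/s}$. Step 2 starts from the widest window and shrinks it as long as each change in the estimate could be due to bias. Steps 1 and 2 then do not involve $q$, and the sparsity is never estimated.

## 4 Asymptotic properties

Let $\mathcal P$ be the class of distributions that satisfy the following conditions, for fixed $0<\underline f\le1\le\bar f$ and $M,L>0$.

**Assumption 1.** $X$ has a density on $\mathcal X$ with values in $[\underline f,\bar f]$.

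**Assumption 2.** $0\le Q(\tau|u)\le M$ for all $\tau$ and $u$. If $q>1$, then in addition each $Q(\cdot|u)$ is absolutely continuous with $\|\partial_\tau Q(\cdot|u)\|_q\le M$.

**Assumption 3.** For each $\tau$, $Q(\tau|\cdot)$ is $\ell$ times continuously differentiable. Its partial derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $H(\tau)$, where $\|H\|_r\le L$. For $r=\infty$ this means $H\le L$ everywhere.

With $q=1$, Assumption 2 allows atoms, gaps and singular distributions. A lower density bound corresponds to $q=\infty$. The smoothness exploited by QY's local linear fit corresponds to $s=2$ and $r=\infty$.

Below, $\Gamma$ is any sufficiently large constant, depending on $s,d,L,M,x$ and the cells, and $n$ is sufficiently large.

**Theorem 1 (Distribution of the error across quantiles).**

1. For every $t>0$,
$$\sup_{\mathcal P}E\,\big|\{\tau:|\hat Q(\tau)-Q(\tau|x)|>t\}\big|\le C(\sigma_n/t)^{p_*}.$$
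2. For every estimator $\check Q$ and every $t\in[\sigma_n,T_n]$,
$$\sup_{\mathcal P}E\,\big|\{\tau\in\mathcal T:|\check Q(\tau)-Q(\tau|x)|>ct\}\big|\ge c(\sigma_n/t)^{p_*}.$$

To pass to norms, define for $1\le p\le\infty$

$$R_n(p)=\max\{\sigma_n,\ b_n^{\,1-1/q+1/p}\}.$$

The second term is the larger one exactly when $p>p_*$.

**Theorem 2 (Minimax rate).** Let $1\le p\le\infty$.

1. Every estimator satisfies $\sup_{\mathcal P}E\|\check Q-Q(\cdot|x)\|_{p,\mathcal T}\ge cR_n(p)$.
2. If $p\ne p_*$, then $\sup_{\mathcal P}E\|Q^*-Q(\cdot|x)\|_p\le CR_n(p)$.
3. The same upper bound holds at $p=p_*$ if $s\le1$, or if $s\le2$ and $x$ is interior. Otherwise it holds at $p_*$ with an additional factor $(\log n)^{1/p_*}$.

Substituting $r=\infty$ gives the following.

**Corollary 1 (Uniformly smooth quantile curves).** Let $r=\infty$.

1. If $q=1$ and $p\ne1+d/(2s)$, the minimax $L^p$ rate is $\max\{n^{-s/(2s+d)},n^{-1/(2p)}\}$. For $s\le2$ and interior $x$, this holds for every $p$.
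2. Let $s=2$ and let $x$ be interior. The rate $n^{-2/(4+d)}$ is attainable in $L^2$, uniformly over $\mathcal P$, if and only if $q\ge8/(4+d)$.
3. If $q>1$, the minimax rate in the supremum norm is $n^{-s/(2sq'+d)}$, where $q'=q/(q-1)$.

**Remark 3.** By part 3, no finite moment of the sparsity preserves QY's rate in the supremum norm over the class. By part 2, a low moment, or none, preserves it for their integrated criterion.

**Remark 4.** Suppose, as in QY, that the assumptions are imposed only near $\mathcal T$, say on an open interval containing it. The response may then be unbounded. The upper bounds in Theorems 1 and 2 still hold on $\mathcal T$, with Step 3 carried out on $\mathcal T$. In the proof, that interval replaces $(0,1)$, and $\eta(\tau)$ is capped at half the distance from $\mathcal T$ to its endpoints instead of at one.

**Remark 5.** For $s\le1$ and $q=1$, Assumption 3 can be weakened to the Wasserstein condition $\|Q(\cdot|u)-Q(\cdot|x)\|_r\le L\|u-x\|^s$. In this case $\hat\alpha_k$ is the empirical quantile function of a sample from a mixture. By convexity of the transport cost, the quantile function of the mixture is within $Lh_k^s$ of the target in $L^r$. It is within $C\delta_k$ of $\hat\alpha_k$ in expected $L^1$ distance. Markov's inequality gives (A.4) below, so Theorem 1 and parts 1 and 2 of Theorem 2 persist. For $r=p>1$ the rate is $n^{-s/(2ps+d)}$. This answers a pointwise, bounded-response version of the question left by Dombry, Modeste and Pic (2023).

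## 5 Bandwidth selection

We return to QY's estimator. With $\rho_\tau$ the check function, the local polynomial estimate is $\hat\pi(x)$, where $\hat\pi$ minimizes

$$\sum_{i=1}^n\rho_\tau\big(y_i-\pi(x_i)\big)K\Big(\frac{x_i-x}{h_{n,\tau}}\Big) \tag{4}$$

over polynomials of a fixed degree. QY's two-step estimator solves (4) on a grid spanning $\mathcal T$, under monotonicity constraints, and interpolates. Ties between minimizers are broken measurably, using only observations that receive positive weight.

**Assumption 4.** $K$ is nonnegative, bounded, supported in $[-1,1]^d$, and bounded away from zero near the origin.

**Theorem 3 (Bandwidths fixed in advance).** Let Assumption 4 hold, $r=\infty$, $q<p<\infty$ and $\nu=1-1/q+1/p$. Let $\check Q$ be either

- the quantile-by-quantile estimator (4), with any nonrandom measurable bandwidths $h_{n,\tau}>0$; or
- the two-step estimator on any grid, whether constrained, unconstrained or rearranged, with nonrandom bandwidths whose ratios are bounded by a constant.

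The bandwidths are the same for all members of $\mathcal P$. Then

$$\sup_{\mathcal P}E\|\check Q-Q(\cdot|x)\|_{p,\mathcal T}\ge c\,n^{-s\nu/(2s+d\nu)}.$$

If also $\sup_\tau h_{n,\tau}=O(n^{-1/(2s+d)})$, the right side can be replaced by $c\,\sigma_n^\nu$.

Both bounds exceed $R_n(p)$ by a power of $n$, because $1-1/q<\nu<1$ and $b_n=n^{-s/(2s+d(1-1/q))}$. The next result shows that, at interior points and with $q=1$, only the bandwidth needs to change.

**Theorem 4 (Local linear regression with selected bandwidths).** Let Assumption 4 hold, $s\le2$, $q=1$ and $r=\infty$. Let $x$ be at distance $\varrho>0$ from the boundary. Replace Step 1 by the local linear fit (4) with bandwidth $\varrho h_k/2$, truncated to $[0,M]$. If $\Gamma$ is large enough, now depending also on $K,\underline f,\bar f$, then for every $1\le p\le\infty$,

$$\sup_{\mathcal P}E\|Q^*-Q(\cdot|x)\|_p\le C\max\{n^{-s/(2s+d)},n^{-1/(2p)}\}.$$

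**Example 1 (continued).** Because every quantile curve is continuous in $u$, the probability below the gap is the same throughout a fixed neighborhood of $x$. It can therefore be estimated at rate $n^{-1/2}$. Levels very close to $\theta$ need a window of constant width, while most levels need width $n^{-1/(2s+d)}$. A rule fixed in advance does not know which levels are which.

## 6 Uniform confidence bands

Let $r=\infty$ and fix a level $1-\varepsilon$. Let $k_0$ be the first index with $t_k\le T_n$. For $k_0\le k\le\bar k$, let $N_{jk}$ count the observations in cell $j$ of $W_{h_k}$, and put

$$\gamma_k=1+\min(k-k_0,\bar k-k),\qquad \omega_{jk}=\Big\{\frac{\log(8J\gamma_k^2/\varepsilon)}{2N_{jk}}\Big\}^{1/2},\qquad B_k=d^\ell Lt_k.$$

Call $\pi\in\Pi$ admissible at $(\tau,k)$ if, in each nonempty cell $j$,

- the fraction of observations with $y_i<\pi(x_i)-B_k$ is at most $\tau+\omega_{jk}$, and
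- the fraction with $y_i\le\pi(x_i)+B_k$ is at least $\tau-\omega_{jk}$.

Consider the points of $[0,M]$ that, for every $k$, are the value at $x$ of an admissible polynomial. Let $I(\tau)$ be the smallest closed interval containing them.

**Theorem 5 (Band without a density condition).** Let $r=\infty$.

1. For every $n$ and every member of $\mathcal P$,
$$P\{Q(\tau|x)\in I(\tau)\text{ for all }\tau\in(0,1)\}\ge1-\varepsilon.$$
This uses only Assumption 3 and $0\le Y\le M$.
2. For $p\ne p_*$, the length of $I(\cdot)$ has $L^p(\mathcal T)$ norm at most $CR_n(p)$ with probability at least $1-\varepsilon-o(1)$, uniformly over $\mathcal P$.
3. Let $\varepsilon<1/2$, and take any band with simultaneous coverage $1-\varepsilon$ on $\mathcal T$ throughout $\mathcal P$. Under some member of $\mathcal P$, its length has $L^p(\mathcal T)$ norm at least $cR_n(p)$ with probability at least $1/2-\varepsilon$.

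## 7 Conclusion

Over the classes considered, the usual nonparametric rate survives unbounded sparsity for $p<p_*$ and is lost for $p>p_*$. For uniformly smooth curves and $q<p<\infty$, letting the data choose the bandwidth at each quantile improves the rate by a power of $n$.

Two limitations remain. Our procedures take the smoothness and its bound as known. And at $p=p_*$ we have not determined whether a logarithm is needed when $s>2$, or when $s>1$ and $x$ is on the boundary.

## Appendix A. Proofs of Main Results

Write $y_i=Q(U_i|x_i)$, where the $U_i$ are i.i.d. uniform and independent of the design. Extend $Q(\cdot|u)$ to $\mathbb R$ by its limits at $0$ and $1$, and let $a(\tau)=Q(\tau|x)$. For every $u$ and $\eta>0$,

$$\int_{\mathbb R}\{Q(\tau+\eta|u)-Q(\tau|u)\}^q\,d\tau\le(M\eta)^q,\qquad Q(\tau+\eta|u)-Q(\tau|u)\le M\eta^{1-1/q}. \tag{A.1}$$

For $q=1$ this follows from monotonicity and boundedness. For $q>1$ it follows from the inequalities of Minkowski and Hölder.

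Let $\pi_\tau\in\Pi$ be the Taylor polynomial of $Q(\tau|\cdot)$ at $x$. Then

$$|Q(\tau|u)-\pi_\tau(u)|\le d^\ell H(\tau)\|u-x\|^s. \tag{A.2}$$

Define

$$D_k(\tau,\eta)=\sup_{u\in W_{h_k}}\{Q(\tau+\eta|u)-Q(\tau-\eta|u)\},\qquad \mathcal H_k=\{\tau:H(\tau)>L\beta_k^{-1/r}\}.$$

We have $|\mathcal H_k|\le\beta_k$, and $H(\tau)h_k^s\le Lt_k$ outside $\mathcal H_k$. For $r=\infty$ the set $\mathcal H_k$ is empty. Sets of levels are subsets of $(0,1)$ unless stated otherwise.

**Proof of Theorem 1.** The first two steps prove part 1, and the third proves part 2.

*Step 1.* Take $\Gamma_1$ from Lemma B.2 and $\Gamma\ge\max\{M,2\Lambda(d^\ell L+\Gamma_1)\}$. Let

$$\mu_k=E\,|\{\tau:|\hat\alpha_k(\tau)-a(\tau)|>\Gamma t_k\}|.$$

For $\tau\notin\mathcal H_k$, let $\eta(\tau)$ be the supremum of those $\eta\in[0,1]$ with $D_k(\tau,\eta)\le\Gamma_1t_k$. By Lemma B.1,

$$P\{|\hat\alpha_k(\tau)-a(\tau)|>\Gamma t_k\}\le C\exp\{-c\eta(\tau)^2/\delta_k^2\}.$$

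If $(m-1)\delta_k\le\eta(\tau)<\min(m\delta_k,1)$, then $D_k(\tau,m\delta_k)>\Gamma_1t_k$. Integrating over $\tau$ gives

$$\mu_k\le|\mathcal H_k|+Ce^{-c/\delta_k^2}+C\sum_{m\ge1}e^{-c(m-1)^2}\,|\{\tau:D_k(\tau,m\delta_k)>\Gamma_1t_k\}|. \tag{A.3}$$

Now $e^{-c/\delta_k^2}\le C\delta_k^q=Ct_k^q\beta_k$. By Lemma B.2(1), the measure inside the sum is at most $Cm^q\beta_k$. Hence

$$\mu_k\le C\beta_k. \tag{A.4}$$

*Step 2.* Suppose $|\hat\alpha_j(\tau)-a(\tau)|\le\Gamma t_j$ for all $j\le k$. Since $t_{j-1}=2t_j$, we get $\hat k(\tau)\ge k$. The later accepted changes add up to at most $3\Gamma\sum_{j>k}t_j\le3\Gamma t_k$. With $e=\hat Q-a$, it follows that

$$E\,|\{|e|>4\Gamma t_k\}|\le\sum_{j\le k}\mu_j\le C\beta_k, \tag{A.5}$$

because $\beta_j$ grows geometrically. This proves part 1 for $4\Gamma t_{\bar k}\le t\le4\Gamma$. For smaller $t$ the claim is trivial. For larger $t$ the set is empty, as $|e|\le M$.

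*Step 3.* Let $t\in[\sigma_n,T_n]$. Apply Lemma B.4(1) with $w=\beta(t)$, $\eta=\delta(t)\le w$ and $h=h(t)$. By (2),

$$\eta w^{-1/q}=t,\qquad \eta w^{1/r-1/q}h^{-s}=1,\qquad nh^d\eta^2=1.$$

For small $\kappa$, both laws lie in $\mathcal P$ and the two samples are within total variation $1/2$. Their targets differ by $\kappa^2t$ on a subset of $\mathcal T$ of measure at least $c\beta(t)$. At each level of this subset, the two probabilities of an error of at least $\kappa^2t/2$ add up to at least $1/2$. Integration proves part 2. ∎

**Proof of Theorem 2.** Consider two laws within total variation $1/2$, with targets $a_0$ and $a_1$. For any seminorm, the triangle inequality gives

$$E_0\|\check Q-a_0\|+E_1\|\check Q-a_1\|\ge\tfrac12\|a_0-a_1\|. \tag{A.6}$$

The pair in the preceding step has $\|a_0-a_1\|_{p,\mathcal T}\ge ct\beta(t)^{1/p}$. Taking $t=\sigma_n$ and $t=T_n$ proves part 1. The upper bounds take three steps.

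*Step 1 (noncritical $p$).* Integrating Theorem 1(1) gives $E\|e\|_p^p\le C\sigma_n^p$ for $p<p_*$. If $q=1$ and $p_*<p<\infty$, it gives $E\|e\|_p^p\le C\sigma_n^{p_*}=Cb_n$, because $|e|\le M$. The case $q=1$, $p=\infty$ is trivial.

*Step 2 (critical $p$).* By (A.5) and the identity $t_k^{p_*}=\sigma_n^{p_*}/\beta_k$,

$$E\|e\|_{p_*}^{p_*}\le C\sigma_n^{p_*}+C\sum_kt_k^{p_*}\sum_{j\le k}\mu_j\le C\sigma_n^{p_*}\Big(1+\sum_k\mu_k/\beta_k\Big).$$

By (A.4), the last sum is always $O(\log n)$.

Now suppose $s\le1$, or $s\le2$ with $x$ interior. We show that the sum is bounded. Insert Lemma B.2(2) into (A.3), divide by $\beta_k$ and sum over $k$. Four kinds of terms appear.

- $\sum_k|\mathcal H_k|/\beta_k\le C$. For finite $r$, this holds because $\sum_k\beta_k^{-1}1\{\beta_k^{-1}<(H/L)^r\}\le C(H/L)^r$ pointwise.
- $\sum_ke^{-c/\delta_k^2}/\beta_k\le C\sum_kt_k^q\le C$.
- The terms involving increments of $a$ add up to at most $Cm^q$, by Lemma B.3.
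- The end terms are $2m(\delta_k/\beta_k)1\{M(2m\delta_k)^{1-1/q}>t_k\}$. The sequence $\delta_k/\beta_k=(t_k/\delta_k^{1-1/q})^q$ decreases geometrically, and the indicator confines it to values below $Cm^{q-1}$. These terms also add up to at most $Cm^q$.

Since $\sum_mm^qe^{-c(m-1)^2}<\infty$, the sum is bounded.

*Step 3 (monotonization).* Let $\tilde e=\tilde Q-a$. Since $a$ is nondecreasing, the rearrangement inequality gives $\int\Phi(\tilde e)\le\int\Phi(e)$ for every convex $\Phi$ (Lorentz, 1953; Chernozhukov, Fernández-Val and Galichon, 2009). In particular $\|\tilde e\|_p\le\|e\|_p$, which completes the proof for $q=1$.

Let $q>1$, so that $p_*>1$, and write $b=b_n$ and $T=T_n$. For $t>0$, Theorem 1(1) gives

$$E\int(|\tilde e|-t)_+\le E\int(|e|-t)_+\le Ct(\sigma_n/t)^{p_*}. \tag{A.7}$$

Thus $Z=b^{-1}\int(|\tilde e|-T)_+$ satisfies $EZ\le CT$.

Take $\tau\in[b,1-b]$. Monotonicity and (A.1) give $\tilde e(\tau)\le\tilde e(\tau')+MT$ for $\tau'\in(\tau,\tau+b)$, and $\tilde e(\tau)\ge\tilde e(\tau')-MT$ for $\tau'\in(\tau-b,\tau)$. Averaging over $\tau'$ yields $|\tilde e(\tau)|\le(M+1)T+Z$. Using (A.1) again on the two end intervals,

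$$\|Q^*-a\|_\infty\le S:=(2M+1)T+Z,\qquad ES\le CT.$$

This settles $p=\infty$. It also shows that the end intervals contribute at most $Cb^{1/p}T\le CR_n(p)$ to the expected $L^p$ norm. With Steps 1 and 2, this settles $p\le p_*$.

For $p_*<p<\infty$, write $|\tilde e|=\min(|\tilde e|,T)+(|\tilde e|-T)_+$ on $[b,1-b]$. The second part has norm at most $(bZ)^{1/p}S^{1-1/p}\le b^{1/p}S$. For the first, (A.7) and Markov's inequality give $E|\{|\tilde e|>2t\}|\le C(\sigma_n/t)^{p_*}$. Hence $E\int\min(|\tilde e|,T)^p\le CT^pb$. Both parts have expected norm at most $Cb^{1/p}T$. ∎

**Proof of Theorem 3.** Put $h_*=n^{-\nu/(2s+d\nu)}$ and $w=(nh_*^d)^{-1/2}$. Then $h_*^s=w^\nu$ is the asserted order. We treat wide and narrow windows separately.

*Wide windows.* Take $\psi$ from Lemma B.4, and let

$$Y=\kappa(\zeta h_*)^s\psi\big((X-x)/(\zeta h_*)\big)$$

with $X$ uniform and small constants $\kappa,\zeta$. This law is in $\mathcal P$. Choose $c_0$ so that $K\ge\underline K>0$ on $[-c_0,c_0]^d$. Let $V=\{u\in\mathcal X:\|u-x\|\le c_0h_*\}$, and take $\zeta<c_0$.

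With probability tending to one, at most $C\zeta^dnh_*^d$ responses are nonzero. Also, by the law of large numbers for the Gram matrix, with probability tending to one every nonzero polynomial of the given degree satisfies

$$\sum_{x_i\in V}|\pi(x_i)|\ge\frac{\sum_{x_i\in V}\pi(x_i)^2}{\sup_V|\pi|}\ge c\,nh_*^d\sup_V|\pi|.$$

For $\tau\in\mathcal T$, the function $\rho_\tau$ is 1-Lipschitz and $\rho_\tau(v)\ge\min(\lambda_1,1-\lambda_2)|v|$. So, for all bandwidths at least $h_*$ simultaneously, the objective (4) at $\pi$ exceeds its value at zero by at least $(c-C\zeta^d)nh_*^d\sup_V|\pi|$.

For small $\zeta$, zero is therefore the unique minimizer. The error is then $\kappa(\zeta h_*)^s$ at every level whose bandwidth is at least $h_*$. This proves the bound for the first estimator if such levels fill at least half of $\mathcal T$. It also proves the bound for the two-step estimators if all bandwidths are at least $h_*$, since constraints, interpolation and rearrangement leave the zero function unchanged.

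*Narrow windows.* In the remaining cases there is a set $A\subset\mathcal T$ with $|A|\ge|\mathcal T|/2$ on which $\check Q$ depends only on observations within $Ch_*$ of $x$. For the two-step estimators, $A=\mathcal T$ by the bound on the ratios. Averaging over $\theta\in\mathcal T$ gives a $\theta$ with $|A\cap[\theta-w,\theta+w]|\ge cw$.

Apply Lemma B.4(2) with this $\theta$, with $\eta=w$ and with small $\kappa$. Then (A.6), applied to the local observations and the norm of $L^p(A)$, gives the lower bound $cw^{1-1/q}w^{1/p}=cw^\nu$.

For the last assertion, use this argument with $A=\mathcal T$ and $w=\eta=\sigma_n$. ∎

**Proof of Theorem 4.** Repeat Step 1 of the proof of Theorem 1 with Lemma B.5 in place of Lemma B.1. Now $\eta(\tau)$ is the supremum of those $\eta<\min(\tau,1-\tau)$ with $a(\tau+\eta)-a(\tau-\eta)\le t_k$. For $\Gamma\ge\max(M,\Gamma_2)$ we obtain

$$\mu_k\le C\sum_{m\ge1}e^{-c(m-1)^2}\Big[2m\delta_k+|\{\tau:a(\tau+m\delta_k)-a(\tau-m\delta_k)>t_k\}|\Big].$$

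As $q=1$, we have $\delta_k/\beta_k=t_k$. Lemma B.3 therefore gives $\sum_k\mu_k/\beta_k\le C$. The rest of the upper bound proofs of Theorems 1 and 2 uses only this inequality. ∎

**Proof of Theorem 5.** For the empirical distribution function $F_N$ of $N$ uniforms, $P\{\sup_\tau|F_N(\tau)-\tau|>\omega\}\le2e^{-2N\omega^2}$ (Massart, 1990). Let $\Omega$ be the event that this supremum, computed from the $U_i$ in each nonempty cell, is at most $\omega_{jk}$ for all $j,k$. Conditionally on the design,

$$P(\Omega^c)\le\varepsilon\sum_k(4\gamma_k^2)^{-1}<\varepsilon.$$

By (A.2), $y_i<\pi_\tau(x_i)-B_k$ implies $U_i<\tau$, and $U_i\le\tau$ implies $y_i\le\pi_\tau(x_i)+B_k$. So on $\Omega$ the polynomial $\pi_\tau$ is admissible for all $\tau$ and $k$. This proves part 1.

For part 2, note that $nh_k^d\ge\sigma_n^{-2}$. By Chernoff's bound, with probability $1-o(1)$ all $N_{jk}\ge cnh_k^d$. Then

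$$\omega_k:=\max_j\omega_{jk}\le C\delta_k\log^{1/2}(1+\gamma_k),$$

which tends to zero uniformly in $k$. Work on this event and on $\Omega$, and let $\pi$ be admissible at $(\tau,k)$ with $\tau\in\mathcal T$.

In cell $j$, a fraction at least $\tau+2\omega_{jk}$ of the observations have $U_i\le\tau+3\omega_{jk}$. One of them must have $y_i\ge\pi(x_i)-B_k$. At that point, $\pi-\pi_\tau\le2B_k+D_k(\tau,3\omega_k)$. Likewise, the cell contains a point where $\pi_\tau-\pi$ obeys the same bound. By (3),

$$\|\pi-\pi_\tau\|_\circ\le2\{2B_k+D_k(\tau,3\omega_k)\}.$$

Hence $|I(\tau)|\le C\{t_k+D_k(\tau,3\omega_k)\}$ for every $k$. At $k=k_0$, (A.1) gives $|I(\tau)|\le CT_n$. For each $k$, Lemma B.2(1) gives

$$|\{\tau\in\mathcal T:|I(\tau)|>Ct_k\}|\le C\beta_k\log^{q/2}(1+\gamma_k).$$

Therefore, for finite $p$,

$$\int_{\mathcal T}|I(\tau)|^p\,d\tau\le C\sigma_n^p+C\sum_{k=k_0}^{\bar k}t_k^p\beta_k\log^{q/2}(1+\gamma_k).$$

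For $p\ne p_*$, the sequence $t_k^p\beta_k$ is geometric with ratio different from one. The sum is then at most a constant times its larger end term, which is $O(R_n(p)^p)$.

For part 3, use the pair from the proof of Theorem 2(1), with $\kappa$ so small that the total variation is at most $1/2-\varepsilon$. Under the first law, the band contains both targets with probability at least $1-2\varepsilon-(1/2-\varepsilon)=1/2-\varepsilon$. ∎

## Appendix B. Auxiliary Lemmas

The first lemma takes the place of a Bahadur representation.

**Lemma B.1.** If no cell is empty, the polynomial in Step 1 exists and is unique. Moreover, for $0\le\eta\le1$,

$$P\Big\{|\hat\alpha_k(\tau)-a(\tau)|>2\Lambda\big[d^\ell H(\tau)h_k^s+D_k(\tau,\eta)\big]\Big\}\le C\exp(-c\eta^2/\delta_k^2).$$

**Proof.** Let $u_j$ now denote the nodes of $W_{h_k}$. Let $S_j(\pi)$ be the sample $\tau$-quantile of $y_i-\pi(x_i)$ in cell $j$, and let $\Psi(\pi)\in\Pi$ have node values $\pi(u_j)+S_j(\pi)$.

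That node value is the sample quantile of $y_i-\{\pi(x_i)-\pi(u_j)\}$. Sample quantiles are 1-Lipschitz for the maximum norm, so (3) gives $\|\Psi(\pi)-\Psi(\pi')\|_\circ\le\frac12\|\pi-\pi'\|_\circ$. The solutions of Step 1 are the fixed points of $\Psi$. There is thus exactly one, and

$$\|\hat\pi-\pi_\tau\|_\circ\le2\|\Psi(\pi_\tau)-\pi_\tau\|_\circ=2\max_j|S_j(\pi_\tau)|.$$

Suppose the sample $\tau$-quantile of the $U_i$ in cell $j$ lies in $[\tau-\eta,\tau+\eta]$. Then monotonicity of $Q$ and (A.2) give $|S_j(\pi_\tau)|\le d^\ell H(\tau)h_k^s+D_k(\tau,\eta)$.

Given the cell count $N$, Hoeffding's inequality bounds the probability of the contrary by $2e^{-2N\eta^2}$. This bound also covers $N=0$. Finally, $N$ is binomial with mean at least $c\delta_k^{-2}$, so

$$Ee^{-2N\eta^2}\le\exp\{-c\delta_k^{-2}(1-e^{-2\eta^2})\}.$$

A union bound over the cells and the first inequality of (3) complete the proof. ∎

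The next lemma bounds the set of levels at which the quantile process is steep somewhere in the window.

**Lemma B.2.** There is a constant $\Gamma_1\ge1$, depending on $s,d,L,x$ and $\Lambda$, with the following property. For $\eta>0$ let $G=\{\tau:D_k(\tau,\eta)>\Gamma_1t_k\}$. Then:

1. $|G|\le C(\eta/t_k)^q+2|\mathcal H_k|$.
2. If $s\le1$, or if $s\le2$ and $x$ is interior, then
$$|G|\le|\{\tau:a(\tau+\eta)-a(\tau-\eta)>t_k\}|+2|\mathcal H_k|+2\eta\,1\{M(2\eta)^{1-1/q}>t_k\}.$$

**Proof.** By (A.1), $G$ is empty unless $M(2\eta)^{1-1/q}>t_k$. In that case, the levels within $\eta$ of $0$ or $1$ have measure at most $2\eta\le(2M\eta/t_k)^q$. Discard them, together with the levels for which $\tau+\eta$ or $\tau-\eta$ lies in $\mathcal H_k$.

For any remaining level, let $\Delta(u)=Q(\tau+\eta|u)-Q(\tau-\eta|u)\ge0$. By (A.2), $\Delta$ is within $B=2d^\ell Lt_k$ of its Taylor polynomial for $\|u-x\|\le h_k$. By (3),

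$$\sup_{W_{h_k}}\Delta\le\Lambda\max_j\Delta(u_j)+(1+\Lambda)B.$$

For large $\Gamma_1$, membership in $G$ forces $\Delta(u_j)>t_k$ at some node. Markov's inequality and (A.1) prove part 1.

For part 2, if $s\le1$ then $\Delta(u)\le\Delta(x)+B$. If $1<s\le2$, let $\varrho$ be the distance from $x$ to the boundary. Nonnegativity of $\Delta$ at $x-\varrho(u-x)\in\mathcal X$ gives $\varrho\,\nabla\Delta(x)'(u-x)\le\Delta(x)+B$. Hence

$$\Delta(u)\le(1+1/\varrho)\{\Delta(x)+B\}.$$

In both cases, for large $\Gamma_1$, membership in $G$ forces $\Delta(x)>t_k$. ∎

The following lemma removes the logarithm at the critical index. Markov's inequality bounds each of its terms by a constant; the lemma bounds their sum.

**Lemma B.3.** For $m\ge1$,

$$\sum_k\beta_k^{-1}\,|\{\tau:a(\tau+m\delta_k)-a(\tau-m\delta_k)>t_k\}|\le Cm^q.$$

**Proof.** Let $q>1$, and let $\mathsf M$ be the Hardy–Littlewood maximal function of $a'$. On the $k$-th set, $(2m\mathsf M)^q>(t_k/\delta_k)^q=\beta_k^{-1}$. Summing the geometric series bounds the left side by $Cm^q\int\mathsf M^q$. The maximal inequality bounds this by $Cm^q\|a'\|_q^q$.

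Let $q=1$. Then $\eta_k=2m\delta_k$ is nondecreasing in $k$, since $\delta_k=\sigma_n^{p_*}t_k^{1-p_*}$. Define

$$E_k=\{\tau\in\mathbb R:a(\tau+\eta_k)-a(\tau)>t_k\},\qquad E_k(y)=\{\tau\in E_k:t_k/2<y-a(\tau)\le t_k\}.$$

Fix $y$ for which some $E_k(y)$ is nonempty; necessarily $y\in[0,M]$. Let $\xi=\sup\{\tau:a(\tau)<y\}$. On $E_k(y)$ we have $a(\tau)<y<a(\tau+\eta_k)$, so $E_k(y)\subset[\xi-\eta_k,\xi]$.

The sets $E_k(y)$ are disjoint. Those with larger $k$ lie further to the right, because $a$ is larger on them. If $k_1$ indexes the first nonempty one, they therefore all lie in $[\xi-\eta_{k_1},\xi]$. Consequently

$$\sum_k|E_k(y)|/\eta_k\le1.$$

Since $\int|E_k(y)|\,dy=t_k|E_k|/2$, integration over $y$ gives $\sum_kt_k|E_k|/\eta_k\le2M$. As $\beta_k^{-1}=2mt_k/\eta_k$, the left side of the lemma is at most $4mM$. ∎

The two-point lower bounds all use one construction, which shifts the ranks across a steep part of the quantile function. Fix smooth functions as follows:

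- $\phi:(0,1)\to[0,1]$ has compact support and equals one on $\mathcal T$;
- $\psi:\mathbb R^d\to[0,1]$ is supported in $[-1,1]^d$, with $\psi(0)=1$;
- $g:\mathbb R\to[0,6]$ satisfies $1_{[-2,2]}\le g'\le1_{[-3,3]}$.

**Lemma B.4.** Let $X$ be uniform, $\theta\in\mathcal T$, $0<\eta\le w\le1$ and $h>0$. For $\chi:\mathcal X\to[0,1]$ with $\chi(x)=1$, and $j=0,1$, put

$$Q_j(\tau|u)=\kappa w^{1-1/q}\,g\Big(\frac{\tau+j\kappa\eta\chi(u)\phi(\tau)-\theta}{w}\Big).$$

For all sufficiently small $\kappa$, these are conditional quantile functions satisfying Assumption 2, and

$$Q_1(\tau|x)-Q_0(\tau|x)=\kappa^2\eta w^{-1/q}\quad\text{on }\mathcal T\cap[\theta-w,\theta+w].$$

1. If $\chi(u)=\psi((u-x)/h)$, then $\|H\|_r\le C\kappa^2\eta w^{1/r-1/q}h^{-s}$. The two samples are within total variation $C\kappa\eta(nh^d)^{1/2}$.
2. If $\chi\equiv1$, then $H=0$. The same total variation bound holds for the observations with $\|x_i-x\|\le h$.

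**Proof.** For small $\kappa$, the map $\tau\mapsto\tau+\kappa\eta\chi(u)\phi(\tau)$ is a bijection of $(0,1)$ with derivative in $[1/2,3/2]$. Thus $0\le Q_j\le6\kappa$ and

$$0\le\partial_\tau Q_j\le2\kappa w^{-1/q}1\{|\tau-\theta|\le4w\}.$$

This gives Assumption 2. The formula for $Q_1-Q_0$ holds because $g'=1$ on $[-2,2]$.

For $v\in\mathbb R$ and $0\le\epsilon\le1$, the function $z\mapsto g(v+\epsilon\psi(z))-g(v)$ and its derivatives up to order $\ell+1$ are bounded by $C\epsilon$. Rescaling shows that in case 1 we may take

$$H(\tau)=C\kappa^2\eta w^{-1/q}h^{-s}1\{|\tau-\theta|\le4w\}.$$

Under both laws, $Y$ is the same function of $V=U+j\kappa\eta\chi(X)\phi(U)$, with $U$ uniform. Given $X=u$, the density of $V$ on $(0,1)$ is one for $j=0$, and is within $C\kappa\eta\chi(u)$ of one for $j=1$. In either case of the lemma, the Kullback–Leibler divergence of the relevant data is therefore at most $C\kappa^2\eta^2nh^d$. Pinsker's inequality completes the proof. ∎

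The last lemma is the counterpart of Lemma B.1 for local linear quantile regression.

**Lemma B.5.** Under the conditions of Theorem 4, there is a constant $\Gamma_2$ with the following property. If $0\le\eta<\min(\tau,1-\tau)$ and $a(\tau+\eta)-a(\tau-\eta)\le t_k$, then

$$P\{|\hat\alpha_k(\tau)-a(\tau)|>\Gamma_2t_k\}\le C\exp(-c\eta^2/\delta_k^2).$$

**Proof.** We bound the upper deviation; the lower one follows by reflection. Let $h=\varrho h_k/2$ and $B=d^\ell Lt_k$. Then $B$ bounds all Taylor remainders for $\|u-x\|\le2h$.

For $\tau'>\tau$, the function $\Delta(u)=Q(\tau'|u)-Q(\tau|u)$ is nonnegative and within $2B$ of an affine function that agrees with it at $x$. Evaluating at $x\pm2(u-x)$ gives

$$|\Delta(u)-\Delta(x)|\le\Delta(x)/2+3B\qquad\text{for }\|u-x\|\le h.$$

Put $t=t_k+C_2B$, with $C_2\ge12$ to be chosen, and let

$$\tau^*=\sup\{\tau'<1:a(\tau')-a(\tau)\le t\}\ge\tau+\eta.$$

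In the window, $\Delta\le2t$ when $\tau'<\tau^*$, and $\Delta>3B$ when $\tau'>\tau^*$.

Let $v=\hat\pi-\pi_\tau$ and suppose $v(x)>3t$. Write $K_i=K((x_i-x)/h)$. The first-order condition for (4) provides numbers $\xi_i\in[0,1]$, equal to one at negative residuals and zero at positive residuals, such that

$$\sum_iK_i(\xi_i-\tau)\varphi(x_i)=0\quad\text{for every affine }\varphi.$$

For observations in the window, the bounds above show that

- $\xi_i=1$ if $v(x_i)>3t$ and $U_i<\tau^*$, or if $v(x_i)>B$ and $U_i\le\tau$;
- $\xi_i=0$ if $v(x_i)\le B$ and $U_i>\tau^*$, or if $v(x_i)<-B$ and $U_i>\tau$.

Let $\vartheta_v(u)=\tau^*$ if $v(u)>3t$ or $|v(u)|\le B$, and let $\vartheta_v(u)=\tau$ otherwise. Let $S_v=\sup_{\|u-x\|\le h}|v(u)|$. Taking $\varphi=(v-B)/S_v$ and comparing term by term gives, almost surely,

$$\sum_iK_i\big[1\{U_i\le\vartheta_v(x_i)\}-\tau\big]\frac{v(x_i)-B}{S_v}\le0. \tag{B.1}$$

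Now fix any affine $v$ with $v(x)>3t$, and write $v(x+hz)=v(x)+\sum_jb_jz_j$. Choose $c_0\le1$ so that $K$ is bounded below on $[-c_0,c_0]^d$. Consider the box where each $z_j$ has the sign of $b_j$ (either sign if $b_j=0$) and $|z_j|\in[c_0/2,c_0]$. On it, $v>3t$ and $v-B\ge c_0S_v/4$.

Given that $x_i$ is in the window, a summand of (B.1) therefore has mean at least

$$(\tau^*-\tau)(c-CB/S_v).$$

The negative term comes from the region $|v|\le B$. Since $S_v>3C_2B$, a large $C_2$ makes this mean at least $c\eta$.

The summands are uniformly bounded. They are formed from $K$, bounded affine functions and indicators of half-spaces by a fixed number of sums and products, so their class has uniformly polynomial $L^2$ covering numbers. For such a class and $N$ i.i.d. observations, the probability that some sample mean deviates from its expectation by at least $\epsilon$ is at most $Ce^{-cN\epsilon^2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.9).

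Given $N$ observations in the window, (B.1) thus holds for some such $v$ with probability at most $Ce^{-cN\eta^2}$. Average over $N$ as in Lemma B.1, and take $\Gamma_2=3(1+C_2d^\ell L)$. ∎
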